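# Learning Mixtures of Quantum Product States in Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mixture of $k$ product states is the quantum form of the latent class model. Such a state on $n$ qubits has only $O(nk)$ parameters. However, existing efficient learners need the components to be pure, need $k=1$, or assume that certain local marginals are well conditioned. This work removes these assumptions. We give an algorithm that learns every mixture of $k$ mixed product states to trace distance $\varepsilon$ in time $n^{O(\log(k/\varepsilon))}$, measuring one copy at a time. The algorithm is also agnostic: on an arbitrary input state, its error in Bures distance is at most $1+\sqrt6$ times that of the best $k$-component mixture, plus $\varepsilon$. The exponent $\log k$ is optimal among statistical query algorithms, which include ours. The main tool is a polynomial-time measurement of the quantum likelihood ratio between two states given as sums of product operators, although the equation defining this ratio may have an exponential condition number.

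## 1 Introduction

Learning the joint state of many subsystems from independent copies is the quantum counterpart of density estimation, and a basic task in learning theory. Without structural assumptions it is infeasible, since a state on $n$ qubits requires exponentially many copies [1]. One therefore looks for model classes that are expressive and can be learned in reasonable time.

In classical learning, a standard class of this kind is the mixture of product distributions, also called the latent class or naive Bayes model. Its variables are independent given a hidden label with $k$ values. On $n$ bits it can be learned without any separation or rank condition. Feldman, O'Donnell and Servedio [2] did so in time $(n/\varepsilon)^{O(k^3)}$, and Chen and Moitra [3] improved the exponent to $O(k^2)$.

The quantum version of this model is equally basic. Mixtures of product states are exactly the separable states [4], and $k$ measures the shared randomness needed to prepare them. Polynomially many copies suffice to learn such a mixture, by hypothesis selection over a net [5], but that search takes exponential time.

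Recent work has resolved the case of a single component. Bakshi *et al.* [6] find the closest *pure* product state to an unknown state. Arulandu *et al.* [7] robustly learn one *mixed* product state. For several mixed components, the available methods treat the state as a matrix product operator and require invertibility or singular value conditions [8], [9]. To our knowledge, no algorithm with running time subexponential in $n$ was known for the whole class, even for constant $k\ge2$.

**Contributions.** We show that the whole class can be learned in quasi-polynomial time.

- **An Assumption-Free Learner.** Given copies of any $n$-qubit state, our algorithm competes with the best mixture of $k$ product states in time $n^{O(\log(k/\varepsilon))}$ (Theorem 3). The components may be singular, noncommuting, arbitrarily close, or arbitrarily light. The time is polynomial for fixed $k$ and $\varepsilon$.

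- **A Measurable Likelihood Ratio.** We construct an approximate quantum likelihood ratio for states that are sums of product operators, and measure it in polynomial time (Theorem 1). This gives a polynomial-time agnostic learner for convex models built from known product operators (Theorem 2).

- **A Tight Exponent.** The algorithm uses the unknown state only through expectation values. Together with the standard parity argument, this shows that the statistical query complexity at small constant accuracy is $n^{\Theta(\log k)}$ for $2\le k\le 2^{\sqrt n}$.

**Notation.** We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$ for the operator, trace and Frobenius norms. The symbol $\preceq$ denotes the positive semidefinite (PSD) order, $\dagger$ the adjoint, and $X\circ Y=(XY+YX)/2$. A *state* is a PSD operator of trace one. A *measurement* is a finite family of PSD operators summing to $I$. The vectors $e_m$ form the standard basis. For a state $\rho$, its marginal on the first $j$ sites is $\rho_{[j]}$. All constants hidden in $O(\cdot)$ and $\mathrm{poly}(\cdot)$ are absolute.

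## 2 Background

Consider $n$ sites, each of dimension $d\ge2$. Let $\mathcal S_k$ be the set of states

$$
\omega=\sum_{f=1}^k\pi_f\,\omega_{f,1}\otimes\cdots\otimes\omega_{f,n},\tag{1}
$$

where $\pi$ is a probability vector and each $\omega_{f,i}$ is a state on $\mathbb C^d$. When all factors are diagonal, (1) is the classical latent class model. We study the following question.

> Given copies of a state in $\mathcal S_k$, or close to $\mathcal S_k$, can it be learned efficiently with no condition on its components?

Running time counts copies, two-site gates and classical operations. As is customary, classical real arithmetic and spectral decompositions of explicit matrices are treated as exact.

### 2.1 Fidelity and the Bures Distance

For PSD operators $\alpha,\beta$, the fidelity is $\mathsf F(\alpha,\beta)=\|\sqrt\alpha\sqrt\beta\|_1$. For states, the Bures distance is $\mathbb D(\alpha,\beta)=\sqrt{2-2\mathsf F(\alpha,\beta)}$. It is the quantum form of the Hellinger distance. We use the following standard facts; see [10, Ch. 3].

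- **(F1)** $\mathsf F$ is symmetric and jointly concave. In each argument it is monotone under $\preceq$ and subadditive. Also, $\mathsf F(c\alpha,\beta)=\sqrt c\,\mathsf F(\alpha,\beta)$, $\mathsf F(\alpha,\beta)^2\le\operatorname{tr}\alpha\operatorname{tr}\beta$, and $\mathsf F(XX^\dagger,YY^\dagger)=\|X^\dagger Y\|_1$.
- **(F2)** $\mathsf F$ does not decrease under partial traces. If a measurement has outcome distributions $p,q$ on $\alpha,\beta$, then $\sum_x\sqrt{p(x)q(x)}\ge\mathsf F(\alpha,\beta)$.
- **(F3)** $\mathbb D$ is a metric on states, and $\frac12\|\alpha-\beta\|_1\le\mathbb D(\alpha,\beta)$. By Uhlmann's theorem, $|\mathsf F(\rho,\alpha)-\mathsf F(\rho,\beta)|\le\mathbb D(\alpha,\beta)$.

Our benchmark is

$$
\mathrm{OPT}_k(\rho)=\min_{\omega\in\mathcal S_k}\mathbb D(\rho,\omega).
$$

### 2.2 Reconstruction from Local Marginals

Pure matrix product states can be learned by disentangling the sites one after another [11]. This relies on the marginal of a prefix having low rank. For (1), the marginals may have full rank even when $k=1$.

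Methods for mixed states instead invert linear maps built from local marginals [8], [9]. Their guarantees depend on the size of these marginals and on the conditioning of the maps. Membership in $\mathcal S_k$ does not ensure such conditioning.

### 2.3 Learning with Lists of Candidates

Bakshi *et al.* [6] process the qubits in order. They maintain a list that covers the pure product states having high fidelity with the current marginal, and they use low-degree expansions around the list elements. For Gaussian mixtures, Gatmiry, Kelner and Lee [12] alternate between fitting piecewise polynomials around warm starts and refreshing the warm starts from the fitted model.

We use the outer structure of these two algorithms. The work lies in carrying out the fitting and the refreshing for noncommuting mixed states.

## 3 Proposed Approach

We maintain a list of product states, called *anchors*. The anchors define a convex model that approximates every product state near one of them. We fit this model to the data, draw new anchors from the fit, and then add a site.

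### 3.1 Challenges

One could try to measure each qubit in a fixed way and then run a classical learner. However, close outcome distributions need not come from close states. The states $\mathrm{Diag}(1,0)^{\otimes n}$ and $\mathrm{Diag}(1-n^{-2/3},n^{-2/3})^{\otimes n}$ are nearly orthogonal. Now take any fixed single-qubit measurement whose outcomes all have positive probability on $\mathrm{Diag}(1,0)$. The two $n$-qubit outcome distributions have squared Hellinger distance only $O(n^{-1/3})$.

One could instead fit the state directly. Classically, this is done by evaluating the likelihood ratio $\tau'(x)/\tau(x)$ of two hypotheses on the data. A quantum analogue is the symmetric logarithmic derivative [13], the solution $\Lambda$ of

$$
\Lambda\circ\tau=\tau'.\tag{2}
$$

The relevant eigenvalues of $\tau$ can be exponentially small and spread over exponentially different scales. General algorithms for related operators, such as the pretty good measurement, have costs that grow polynomially with the inverse of these eigenvalues [14].

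Finally, the error of the anchors must not accumulate over the $n$ stages.

### 3.2 Preliminaries: Dictionaries of Product Operators

**Definition 1 (Dictionary).** A *dictionary* is a list $A_1,\dots,A_M$ of tensor products of $d\times d$ matrices. It is partitioned into groups, each orthonormal in the Frobenius inner product. Let $\mathcal W$ be the set of $M\times M$ PSD matrices of trace one that are block diagonal with respect to the groups. For any $M\times M$ matrix $V$, put

$$
\tau(V)=\sum_{m,l}V_{ml}A_mA_l^\dagger .
$$

The map $\tau$ is linear and preserves positivity. For $W\in\mathcal W$, the operator $\tau(W)$ is a state. Its trace against any product operator can be computed classically in time $\mathrm{poly}(n,d,M)$.

**Definition 2 (Group of an Anchor).** Let $\sigma=\bigotimes_i\sigma_i$ be a product state. At each site, extend $X_{i,0}=\sqrt{\sigma_i}$ to an orthonormal basis $X_{i,0},\dots,X_{i,d^2-1}$ of the $d\times d$ matrices. The *degree-$D$ group* of $\sigma$ consists of all $\bigotimes_iX_{i,a_i}$ with at most $D$ nonzero indices $a_i$.

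This group has at most $(nd^2)^D$ elements. We measure the discrepancy between product states by

$$
\Delta(\omega,\sigma)=\sum_{i}\Big(1-\big(\operatorname{tr}\sqrt{\omega_i}\sqrt{\sigma_i}\big)^2\Big).
$$

Each summand lies in $[0,1]$.

### 3.3 Approximability Analysis

Our first observation is that a coarse anchor suffices for an accurate approximation.

**Proposition 1.** *Suppose a dictionary contains the degree-$D$ group of $\sigma$. Then for every product state $\omega$ there is $W\in\mathcal W$ with*
$$\mathbb D(\omega,\tau(W))^2\le 2^{1-D}e^{\Delta(\omega,\sigma)}.$$

To find anchors, we use a measurement adapted to a single-site state $\sigma$. Let $u_1,\dots,u_d$ be an eigenbasis of $\sigma$. The measurement $\mathcal M[\sigma]$ consists of the operators $vv^\dagger/(2d-1)$, where $v$ ranges over

$$
u_a\quad(1\le a\le d),\qquad \frac{u_a+zu_b}{\sqrt2}\quad(a<b,\ z\in\{\pm1,\pm\mathrm i\}).
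$$

These operators sum to $I$. Such pairwise superpositions are also used in $\chi^2$ tomography [15].

The procedure $\mathrm{ANCHOR}(\tau)$ simulates the following experiment on a known state $\tau$. For $i=1,\dots,n$, let $\sigma_i$ be the state of site $i$ conditioned on the earlier outcomes, and measure site $i$ with $\mathcal M[\sigma_i]$. The output is $\sigma=\bigotimes_i\sigma_i$. For $\tau=\tau(W)$, the simulation is classical and takes time $\mathrm{poly}(n,d,M)$.

**Proposition 2.** *Let $\tau$ be any state, and let $\omega$ be a product state with $\mathsf F(\tau,\omega)\ge2\mu>0$. With probability at least $\mu^2$, the output of $\mathrm{ANCHOR}(\tau)$ satisfies*
$$\Delta(\omega,\sigma)\le256\,d\ln(1/\mu).$$

Both propositions are proved in Appendix A.

**Remark 1.** The bound in Proposition 2 depends only on the fidelity and on $d$. It does not depend on the anchors from which $\tau$ was built. This is what prevents errors from accumulating.

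## 4 Algorithms and Performance Analyses

### 4.1 Key Step: Measuring the Likelihood Ratio

We first solve (2) approximately, in a form that can be measured.

**Theorem 1.** *Fix a dictionary, a matrix $W\in\mathcal W$ with $W\succeq\lambda I$ for some $\lambda>0$, and $\zeta\in(0,1)$. There is a linear map $\Lambda_W$ from $M\times M$ matrices to operators with the following properties.*

**(i)** *$\Lambda_W(V)\succeq0$ whenever $V\succeq0$, and $\Lambda_W(W)\preceq I$.*

**(ii)** *$\|\Lambda_W(V)\circ\tau(W)-\tau(V)\|_1\le\zeta$ for all $V\in\mathcal W$.*

**(iii)** *For any state $\rho$ and $\xi,\delta\in(0,1)$, all the numbers $\operatorname{tr}(\rho\,\Lambda_W(e_me_l^\dagger))$ can be estimated within $\xi$ with probability at least $1-\delta$. This takes time $\mathrm{poly}(n,d,M,1/\lambda,1/\zeta,1/\xi)\log(2/\delta)$ and measures one copy of $\rho$ at a time.*

The proof is in Appendix B.

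**Remark 2.** We start from the alternating direction implicit iteration for Lyapunov equations [16], which treats one spectral scale $s$ at a time. At scale $s$, we clip the squared singular values of each $A_m$ at $\Gamma s$, for a polynomially large $\Gamma$. Every step then has a polynomial condition number. Clipping can be a large change in norm. But $\|A_m\|_2=1$, so the change has *rank* at most $1/(\Gamma s)$. It therefore barely affects the part of the state with eigenvalues below $s$. The part with larger eigenvalues has already been removed by earlier steps.

### 4.2 Fitting a Dictionary Model

Algorithm 1 moves $W$ toward the directions whose likelihood ratio is large on the data.

> **Algorithm 1: FIT**
>
> **Input:** copies of $\rho$, a dictionary, and $\mu,\delta\in(0,1)$.
>
> 1. Set $\nu=\mu/13$, $\lambda=\nu/M$, $\zeta=\nu^4$, $g=2M^{3/2}/\nu$, $T=\lceil2g^2/\nu^2\rceil$ and $W_1=I/M$.
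> 2. For $t=1,\dots,T$:
>    - Let $G_t$ be the block diagonal matrix with $\operatorname{tr}(G_tV)=\operatorname{tr}(\rho\,\Lambda_{W_t}(V))$ for all block diagonal $V$.
>    - Using Theorem 1, compute a Hermitian block diagonal $\widehat G_t$ with $\|\widehat G_t-G_t\|_2\le\nu$, with failure probability $\delta/T$.
>    - Let $W_{t+1}$ be the Frobenius projection of $W_t+(\nu/g^2)\widehat G_t$ onto $\{W\in\mathcal W:W\succeq\lambda I\}$.
>
> **Output:** $\widehat\tau=\tau\big(\frac1T\sum_{t=1}^TW_t\big)$.

**Theorem 2.** *For every state $\rho$, FIT runs in time $\mathrm{poly}(n,d,M,1/\mu)\log(2/\delta)$. With probability at least $1-\delta$, every $\tau'\in\tau(\mathcal W)$ satisfies*

$$
\mathbb D(\widehat\tau,\tau')^2\le6\,\mathbb D(\rho,\tau')^2+\mu,\tag{3}
$$

$$
\mathsf F(\widehat\tau,\tau')\ge\tfrac1{32}\mathsf F(\rho,\tau')^3-\mu.\tag{4}
$$

The proof is in Appendix C. Inequality (3) is a quantum counterpart of the Hellinger robustness of maximum likelihood on convex models [17]. Inequality (4) says that the fit overlaps every state of the model that overlaps $\rho$. This holds even if the model describes the rest of $\rho$ poorly.

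### 4.3 Performance Analysis of the Full Algorithm

> **Algorithm 2: ANCHOR-FIT**
>
> **Input:** copies of $\rho$, an integer $k$, and $\varepsilon,\delta\in(0,1)$.
>
> 1. Set $\gamma=\varepsilon^2/(200\sqrt k)$, $\mu=\gamma^3/1024$ and $R=256\,d\ln(1/\mu)$.
> 2. Set $D=\lceil\log_2(2e^{R+1}/\mu^2)\rceil$ and $K=\lceil\mu^{-2}\ln(2nk/\delta)\rceil$.
> 3. Let $\mathcal A_0$ contain only the empty tensor product.
> 4. For $j=1,\dots,n$:
>    - Form the dictionary of degree-$D$ groups of the states $\sigma\otimes I/d$, for $\sigma\in\mathcal A_{j-1}$.
>    - Run FIT on $\rho_{[j]}$ with parameters $\mu$ and $\delta/(2n)$. Call the result $\widehat\tau_j$.
>    - Let $\mathcal A_j$ consist of $K$ independent outputs of $\mathrm{ANCHOR}(\widehat\tau_j)$.
>
> **Output:** $\widehat\rho=\widehat\tau_n$.

**Theorem 3 (Main Result).** *Let $\rho$ be any state on $n$ sites of dimension $d$. ANCHOR-FIT measures one copy at a time and runs in time*

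$$
(nd)^{O(d\log(2k/\varepsilon))}\cdot\log^{O(1)}(2/\delta).
$$

*With probability at least $1-\delta$, its output is a state satisfying*

$$
\mathbb D(\rho,\widehat\rho)\le(1+\sqrt6)\,\mathrm{OPT}_k(\rho)+\varepsilon .
$$

*In particular, if $\rho\in\mathcal S_k$, then $\frac12\|\rho-\widehat\rho\|_1\le\varepsilon$.*

The proof is in Appendix D.

**Remark 3.** The output is an explicit sum of product operators, so its small marginals and its expectations of product observables can be computed classically. The learner is improper: $\widehat\rho$ need not lie in $\mathcal S_k$. Its measurements act jointly on the sites of a single copy.

### 4.4 More Discussions: Optimality of the Exponent

A *statistical query* of tolerance $\xi$ submits a Hermitian $O$ with $\|O\|\le1$ and receives $\operatorname{tr}(O\rho)$ within $\xi$ [18]. Appendix B shows that our algorithm accesses $\rho$ only in this way. For qubits and constant $\delta$, the number of queries and the inverse tolerance are both $n^{O(\log(2k/\varepsilon))}$. The parity argument of Blum *et al.* [19] gives the converse.

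**Proposition 3.** *Let $d=2$ and $t=\lfloor\log_2k\rfloor+1\le n$. Suppose an algorithm makes $q$ statistical queries of tolerance $\xi$ and learns every state in $\mathcal S_k$ to trace distance below $1/4$, with probability at least $2/3$. Then*
$$q/\xi^2\ge\tfrac23\tbinom nt-1.$$

The short proof is in Appendix E. For $2\le k\le2^{\sqrt n}$, the right side is $n^{\Omega(\log k)}$. In this range, the exponent of Theorem 3 for qubits is therefore optimal in this model, up to a constant factor, whenever $1/\mathrm{poly}(k)\le\varepsilon<1/4$.

## 5 Conclusion

We showed that mixtures of $k$ product states on $n$ qubits can be learned agnostically in time $n^{O(\log(k/\varepsilon))}$, with no condition on the components. The algorithm alternates between fitting a convex model and drawing anchors from the fit. The fit rests on a likelihood ratio that can be measured in polynomial time. Three questions remain open: whether single-site measurements suffice, whether the learner can be made proper, and whether the factor $d$ in the exponent can be removed.

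## Appendix A: Proofs of Propositions 1 and 2

### A.1 Proof of Proposition 1

Expand $\sqrt\omega=\sum_ac_a\bigotimes_iX_{i,a_i}$. The numbers $|c_a|^2$ form a product probability distribution on the index vectors $a$. Under it, $a_i\ne0$ with probability $\Delta_i=1-(\operatorname{tr}\sqrt{\omega_i}\sqrt{\sigma_i})^2$.

Let $|a|$ count the nonzero indices. By Markov's inequality,

$$
\theta:=\Pr[|a|>D]\le2^{-D}\,\mathbb E\,2^{|a|}=2^{-D}\prod_i(1+\Delta_i)\le2^{-D}e^{\Delta(\omega,\sigma)}.
$$

If $\theta=1$, the claim holds because $\mathbb D^2\le2$. Otherwise, keep the terms with $|a|\le D$ and normalize their sum to an operator $A$ with $\|A\|_2=1$. Then $AA^\dagger=\tau(W)$ for a rank-one $W\in\mathcal W$. By (F1),

$$
\mathsf F(\omega,AA^\dagger)\ge|\operatorname{tr}(\sqrt\omega A)|=\sqrt{1-\theta}\ge1-\theta .
$$

Hence $\mathbb D(\omega,AA^\dagger)^2\le2\theta$. ∎

### A.2 Proof of Proposition 2

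We use the classical Hellinger martingale; see [20]. After a prefix of outcomes that has probability zero under $\tau$, set $\sigma_i=I/d$. The adaptive experiment is then a measurement on all $n$ sites. Its outcome distributions on $\omega$ and $\tau$ are

$$
p(x)=\prod_ip_i(x_i\mid x_{<i}),\qquad q(x)=\prod_iq_i(x_i\mid x_{<i}),
$$

where $p_i$ and $q_i$ are the outcome distributions of $\mathcal M[\sigma_i]$ on $\omega_i$ and $\sigma_i$. By (F2), $\sum_x\sqrt{p(x)q(x)}\ge2\mu$.

Let $b_i=\sum_y\sqrt{p_i(y\mid x_{<i})q_i(y\mid x_{<i})}$, which depends only on $x_{<i}$. Summing over $x_n,x_{n-1},\dots,x_1$ in turn gives

$$
\sum_{x:\,p(x)q(x)>0}\frac{\sqrt{p(x)q(x)}}{\prod_ib_i}\le1 .
$$

Let $\mathcal E=\{x:\prod_ib_i\ge\mu\}$. The outcomes outside $\mathcal E$ thus contribute at most $\mu$ to $\sum_x\sqrt{p(x)q(x)}$. By the Cauchy–Schwarz inequality,

$$
\sqrt{q(\mathcal E)}\ge\sum_{x\in\mathcal E}\sqrt{p(x)q(x)}\ge\mu .
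$$

On $\mathcal E$ we have $\sum_i(1-b_i)\le-\sum_i\ln b_i\le\ln(1/\mu)$. Applying Lemma 2 of Appendix F at each site completes the proof. ∎

## Appendix B: Proof of Theorem 1

Write $\tau=\tau(W)$. Choose an integer $r=O(n\log d+\log(1/\lambda\zeta))$ such that

$$
3r^2\,3^{-r}+d^n2^{-r}\le\lambda\zeta/2 .
$$

Set $J=r^2$ and $\Gamma=20J^3M/(\lambda\zeta)$. For $j=1,\dots,J$, let $s_j=2^{-\lfloor(j-1)/r\rfloor}$. Thus each of the scales $1,\frac12,\dots,2^{-(r-1)}$ is used $r$ times.

**Step 1) Construction and proof of (i).** Let $A_{m,j}$ be obtained from $A_m$ by replacing each singular value $b$ with $\min\{b,\sqrt{\Gamma s_j}\}$. Define

$$
\tau_j(V)=\sum_{m,l}V_{ml}A_{m,j}A_{l,j}^\dagger,\qquad R_j=(s_jI+\tau_j(W))^{-1},\qquad C_j=2s_jR_j-I .
$$

Each $C_j$ is a Hermitian contraction. Let $P_0=I$ and $P_j=C_j\cdots C_1$. Put

$$
H_j(V)=4s_jR_j\tau_j(V)R_j,\qquad T_j(V)=P_{j-1}^\dagger H_j(V)P_{j-1},\qquad\Lambda_W(V)=\sum_{j=1}^JT_j(V).
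$$

These maps are linear in $V$ and preserve positivity. Moreover, $H_j(W)=I-C_j^2$, so $T_j(W)=P_{j-1}^\dagger P_{j-1}-P_j^\dagger P_j$. Hence $\Lambda_W(W)=I-P_J^\dagger P_J\preceq I$, which proves (i).

Now fix $V\in\mathcal W$ and write $\tau'=\tau(V)$. Since $V\preceq I\preceq W/\lambda$, we have

$$
\tau'\preceq\tau/\lambda,\qquad 0\preceq H_j(V)\preceq I/\lambda,\qquad0\preceq T_j(V)\preceq I/\lambda.\tag{5}
$$

We drop the argument $V$ in Steps 2–4. A bar denotes the same object defined without clipping. The bounds in (5) also hold for the barred objects.

**Step 2) The unclipped iteration.** For any scalar $s$,

$$
(sI+\tau)\tau'(sI+\tau)-(sI-\tau)\tau'(sI-\tau)=4s\,\tau'\circ\tau .
$$

Taking $s=s_j$ and multiplying by $\bar R_j$ on both sides gives $\bar H_j\circ\tau=\tau'-\bar C_j\tau'\bar C_j$. All the $\bar C_j$ are functions of $\tau$, so the sum over $j$ telescopes:

$$
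\bar\Lambda_W\circ\tau=\tau'-\bar P_J\tau'\bar P_J .
$$

For $0\le\ell<r$, let $\tau^{(\ell)}$ be the part of $\tau$ with eigenvalues in $(2^{-\ell-1},2^{-\ell}]$. For such an eigenvalue $x$ and $s=2^{-\ell}$, we have $|s-x|/(s+x)\le1/3$. Therefore

$$
\|\bar P_j\tau^{(\ell)}\|_1\le3^{-r}\operatorname{tr}\tau^{(\ell)}\qquad\text{for }j\ge r(\ell+1).\tag{6}
$$

The eigenvalues of $\tau$ that are at most $2^{-r}$ sum to at most $d^n2^{-r}$. Using (5),

$$
\|\bar\Lambda_W\circ\tau-\tau'\|_1\le\lambda^{-1}\operatorname{tr}(\tau\bar P_J^2)\le\lambda^{-1}\big(3^{-r}+d^n2^{-r}\big).\tag{7}
$$

**Step 3) Clipping has small rank.** Since $\|A_m\|_2=1$, at most $1/(\Gamma s_j)$ singular values of $A_m$ are clipped at step $j$. For any matrix $U$,

$$
\tau(U)-\tau_j(U)=\sum_m(A_m-A_{m,j})\Big(\sum_lU_{ml}A_l^\dagger\Big)+\sum_l\Big(\sum_mU_{ml}A_{m,j}\Big)(A_l-A_{l,j})^\dagger .
$$

This difference thus has rank at most $\kappa_j:=2M/(\Gamma s_j)$, and $\kappa_j$ is nondecreasing in $j$.

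The identity $R_j-\bar R_j=R_j(\tau-\tau_j(W))\bar R_j$ shows that $R_j-\bar R_j$ and $C_j-\bar C_j$ have rank at most $\kappa_j$. Replacing one factor at a time gives

$$
\operatorname{rank}(P_j-\bar P_j)\le j\kappa_j,\qquad\operatorname{rank}(T_j-\bar T_j)\le(2j+1)\kappa_j\le3J\kappa_j .
$$

Also, $\|P_j-\bar P_j\|\le2$, and $\|T_j-\bar T_j\|\le1/\lambda$ by (5). The trace norm is at most the rank times the operator norm, so

$$
\|P_j-\bar P_j\|_1\le\frac{4JM}{\Gamma s_j},\qquad\|T_j-\bar T_j\|_1\le\frac{6JM}{\lambda\Gamma s_j}.\tag{8}
$$

**Step 4) Proof of (ii).** At $j=r(\ell+1)$ we have $\|\tau^{(\ell)}\|\le2^{-\ell}=s_j$. Hence (6) and (8) give

$$
\|P_j\tau^{(\ell)}\|_1\le3^{-r}\operatorname{tr}\tau^{(\ell)}+4JM/\Gamma.\tag{9}
$$

Later steps multiply $P_j$ on the left by contractions, so (9) holds for all $j\ge r(\ell+1)$.

Fix any $j$, and write $s_j=2^{-\ell}$, so that $j-1\ge r\ell$. Split $\tau=\tau_>+\tau_\le$, where $\tau_>=\sum_{\ell'<\ell}\tau^{(\ell')}$ and $\|\tau_\le\|\le s_j$. By (8),

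$$
\|(T_j-\bar T_j)\tau_\le\|_1\le\frac{6JM}{\lambda\Gamma}.
$$

By (5), (6) and (9),

$$
\|(T_j-\bar T_j)\tau_>\|_1\le\frac{\|P_{j-1}\tau_>\|_1+\|\bar P_{j-1}\tau_>\|_1}{\lambda}\le\frac{2\cdot3^{-r}+4J^2M/\Gamma}{\lambda}.
$$

For Hermitian $X$ we have $\|X\circ\tau\|_1\le\|X\tau\|_1$. Summing over $j$ and adding (7), we obtain

$$
\|\Lambda_W\circ\tau-\tau'\|_1\le\frac{3J\,3^{-r}+d^n2^{-r}+10J^3M/\Gamma}{\lambda}\le\zeta .
$$

**Step 5) Proof of (iii).** A circuit *block-encodes* a contraction $X$ if $X$ is the block of its unitary in which the ancillas start and end at zero. We use three results from [21]. Given circuits that block-encode $X_1,X_2,\dots$, one can construct circuits that block-encode:

- their product, using each circuit once;
- $\sum_ic_iX_i$, when $\sum_i|c_i|\le1$, using each controlled circuit once;
- $p(X_1)$, when $X_1$ is Hermitian and $p$ is a real even polynomial bounded by one on $[-1,1]$, using the circuit and its inverse $O(\deg p)$ times.

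The additional gates and the classical preprocessing are polynomial.

Let $B_{m,j}=A_{m,j}/\sqrt{\Gamma s_j}$. The singular value decomposition of $A_m$ is a tensor product of single-site decompositions. Hence $B_{m,j}$ is a diagonal contraction placed between two product unitaries. Each diagonal entry is a clipped, rescaled product of $n$ known numbers. Reversible arithmetic and a controlled rotation therefore block-encode $B_{m,j}$, to exponentially small error, with polynomially many gates.

Since $\sum_{m,l}|W_{ml}|\le M$, we can block-encode the PSD contraction

$$
Y_j=\frac{\tau_j(W)}{\Gamma Ms_j}=\frac1M\sum_{m,l}W_{ml}B_{m,j}B_{l,j}^\dagger .
$$

We have $C_j=h(Y_j)$, where $h(x)=(1-\Gamma M|x|)/(1+\Gamma M|x|)$. This function is even, bounded by one, and $2\Gamma M$-Lipschitz. By Jackson's theorem, it is within $\xi'$ on $[-1,1]$ of an even polynomial of degree $O(\Gamma M/\xi')$ that is bounded by one. So we can block-encode $C_j$, and also $(I+C_j)/2=s_jR_j$, within $O(\xi')$.

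Finally,

$$
T_j(e_me_l^\dagger)=4\Gamma\cdot P_{j-1}^\dagger\,\frac{I+C_j}{2}\,B_{m,j}B_{l,j}^\dagger\,\frac{I+C_j}{2}\,P_{j-1}.
$$

This is $4\Gamma$ times a product $X$ of at most $2J+2$ contractions. Their errors add, so $X$ can be block-encoded within $O(J\xi')$.

The real and imaginary parts of $\operatorname{tr}(\rho X)$ are expectations of Hermitian contractions. The Hadamard test estimates each of them, using one copy of $\rho$ per run. Take $\xi'$ to be a small constant times $\xi/(\Gamma J^2)$. By Hoeffding's inequality and a union bound, $O((\Gamma J/\xi)^2\log(2JM/\delta))$ runs for each triple $(j,m,l)$ suffice. ∎

## Appendix C: Proof of Theorem 2

The running time follows from Theorem 1(iii) with $\xi=\nu/M$. Assume that all $T$ estimates are accurate, which holds with probability at least $1-\delta$.

By Theorem 1(i), $G_t\succeq0$ and $\operatorname{tr}(G_tW_t)\le1$. Since $W_t\succeq\lambda I$, it follows that $\|G_t\|\le1/\lambda$, and so $\|\widehat G_t\|_2\le g$.

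Projected gradient ascent with step $\eta$, on a convex set of diameter $L$ and with gradients of norm at most $g$, has regret at most $L^2/(2\eta)+\eta g^2T/2$ [22]. Here $L^2\le2$ and $\eta=\nu/g^2$. Thus every $U\in\mathcal W$ with $U\succeq\lambda I$ satisfies

$$
\frac1T\sum_t\operatorname{tr}\big(\widehat G_t(U-W_t)\big)\le\nu,\qquad\text{and hence}\qquad\frac1T\sum_t\operatorname{tr}(G_tU)\le1+3\nu .
$$

Let $\tau'=\tau(V)$ with $V\in\mathcal W$, and write $\Lambda_t=\Lambda_{W_t}(V)$. Take $U=(1-\nu)V+\nu I/M$. Since $G_t\succeq0$,

$$
\frac1T\sum_t\operatorname{tr}(\rho\Lambda_t)\le\frac{1+3\nu}{1-\nu}\le1+5\nu.\tag{10}
$$

By Theorem 1(ii), Lemma 1 of Appendix F applies to $\tau(W_t)$, $\tau'$ and $\Lambda_t$.

The function $\mathbb D^2$ is convex by (F1). Averaging Lemma 1(b) over $t$ and using (10) gives

$$
\mathbb D(\widehat\tau,\tau')^2\le6\,\mathbb D(\rho,\tau')^2+5\nu+8\nu,
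$$

which is (3).

The right side of (10) is at most $2$. So at least half of the rounds have $\operatorname{tr}(\rho\Lambda_t)\le4$. Lemma 1(c) and the concavity of $\mathsf F$ give

$$
\mathsf F(\widehat\tau,\tau')\ge\tfrac12\Big(\tfrac1{16}\mathsf F(\rho,\tau')^3-4\nu\Big),
$$

which implies (4). ∎

## Appendix D: Proof of Theorem 3

We have $1/\mu=\mathrm{poly}(k/\varepsilon)$ and $D=O(d\log(2k/\varepsilon))$. Each dictionary has size $M\le K(nd^2)^D$. The time bound follows from Theorem 2.

Fix a minimizer $\omega=\sum_f\pi_f\omega_f$ in the definition of $\mathrm{OPT}_k(\rho)$. Here each $\omega_f$ is a product state, and terms of zero weight are omitted. Call $f$ *visible* if $\mathsf F(\rho,\omega_f)\ge\gamma$.

**Step 1) Visible components keep an anchor.** We prove by induction on $j$ that, except with probability $j\delta/n$, the first $j$ calls to FIT succeed and the following holds at every stage $j'\le j$:

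$$
\text{each visible }f\text{ has some }\sigma\in\mathcal A_{j'}\text{ with }\Delta\big((\omega_f)_{[j']},\sigma\big)\le R.\tag{11}
$$

This is trivial for $j=0$. Suppose that (11) holds at stage $j-1$, and fix a visible $f$. Write $\alpha=(\omega_f)_{[j]}$.

Appending a site increases $\Delta$ by at most one. By Proposition 1 and the choice of $D$, the model at stage $j$ contains a state $\tau_f$ with

$$
\mathbb D(\alpha,\tau_f)\le\mu.\tag{12}
$$

By (F2), $\mathsf F(\rho_{[j]},\alpha)\ge\gamma$. By (F3), $\mathsf F(\rho_{[j]},\tau_f)\ge\gamma-\mu\ge\gamma/2$. If FIT succeeds, then (4) and (F3) give

$$
\mathsf F(\widehat\tau_j,\alpha)\ge\gamma^3/256-2\mu=2\mu .
$$

By Proposition 2, the probability that none of the $K$ new anchors has $\Delta(\alpha,\sigma)\le R$ is at most $(1-\mu^2)^K\le\delta/(2nk)$. A union bound over the visible components and the call to FIT completes the induction.

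**Step 2) The other components can be dropped.** The invisible components contribute little to the fidelity, since

$$
\sum_{f\text{ not visible}}\mathsf F(\rho,\pi_f\omega_f)\le\gamma\sum_f\sqrt{\pi_f}\le\gamma\sqrt k=\varepsilon^2/200 .
$$

If no component is visible, subadditivity gives $\mathsf F(\rho,\omega)\le1/200$. Then $\mathrm{OPT}_k(\rho)\ge1$, and the theorem holds because $\mathbb D\le\sqrt2$.

Otherwise, let $\omega'=\sum_f\pi'_f\omega_f$ be the renormalized mixture of the visible components. Renormalizing does not decrease the fidelity, so $\mathsf F(\rho,\omega')\ge\mathsf F(\rho,\omega)-\varepsilon^2/200$. Therefore

$$
\mathbb D(\rho,\omega')\le\mathrm{OPT}_k(\rho)+\varepsilon/10 .
$$

**Step 3) The last fit.** Take the states $\tau_f$ from (12) at stage $n$, and let $\tau'=\sum_f\pi_f'\tau_f$. The model is convex, so it contains $\tau'$. Joint concavity of $\mathsf F$ gives $\mathbb D(\omega',\tau')\le\mu$. By (3) and the triangle inequality,

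$$
\mathbb D(\rho,\widehat\rho)\le(1+\sqrt6)\,\mathbb D(\rho,\tau')+\sqrt\mu\le(1+\sqrt6)\Big(\mathrm{OPT}_k(\rho)+\frac{\varepsilon}{10}+\mu\Big)+\sqrt\mu .
$$

Since $\mu\le\sqrt\mu\le\varepsilon/200$, this is at most $(1+\sqrt6)\,\mathrm{OPT}_k(\rho)+\varepsilon$. The trace distance bound follows from (F3). ∎

## Appendix E: Proof of Proposition 3

For a set $S$ of $t$ sites, let $Z_S$ be the product of the Pauli $Z$ operators on $S$, and let $\rho_S=(I+Z_S)/2^n$. This state is uniform over the strings with even parity on $S$. It is thus a mixture of $2^{t-1}\le k$ product states. Distinct states $\rho_S$ are at trace distance $1/2$.

For $\|O\|\le1$, Bessel's inequality gives $\sum_S(2^{-n}\operatorname{tr}(OZ_S))^2\le1$. So the answer $2^{-n}\operatorname{tr}O$ is valid for all but at most $1/\xi^2$ sets $S$. Let the oracle give this answer whenever it is valid.

Fix the random choices of the algorithm. For all but at most $q/\xi^2$ sets $S$, it sees the same answers and returns the same state. That state is at trace distance below $1/4$ from at most one $\rho_S$. Averaging over $S$ and over the random choices gives $\frac23\binom nt\le q/\xi^2+1$. ∎

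## Appendix F: Lemmata

**Lemma 1.** *Let $\tau,\tau',\rho$ be states and $0<\nu\le1$. Suppose $\Lambda\succeq0$ satisfies $\|\Lambda\circ\tau-\tau'\|_1\le\nu^4$. Then:*

**(a)** *For every $a\ge1$, $\ \mathsf F(\tau,\tau')\ge2\sqrt a\,\operatorname{tr}\big(\tau'(aI+\Lambda)^{-1}\big)-4\nu$.*

**(b)** *$\mathbb D(\tau,\tau')^2\le6\,\mathbb D(\rho,\tau')^2+\big(\operatorname{tr}(\rho\Lambda)-1\big)+8\nu$.*

**(c)** *If $\operatorname{tr}(\rho\Lambda)\le4$, then $\mathsf F(\tau,\tau')\ge\frac1{16}\mathsf F(\rho,\tau')^3-4\nu$.*

*Proof.* (a) Let $\theta=\nu^{-2}$, $Q_t=\sqrt2\,e^{-t\Lambda}$ and $E=\tau'-\Lambda\circ\tau$. Differentiating $e^{-t\Lambda}\tau e^{-t\Lambda}$ shows that

$$
\int_0^\theta Q_t(\Lambda\circ\tau)Q_t\,\mathrm dt=\tau-e^{-\theta\Lambda}\tau e^{-\theta\Lambda}\preceq\tau .
$$

Hence $\int_0^\theta Q_t\tau'Q_t\,\mathrm dt\preceq\tau+E'$, where $E'=\int_0^\theta Q_t|E|Q_t\,\mathrm dt$ is PSD with trace at most $2\theta\nu^4=2\nu^2$.

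Let $\phi(t)=\sqrt{2a}\,e^{-at}$, so that $\int_0^\theta\phi^2\le1$. Define the PSD operator

$$
Q=\int_0^\theta\phi(t)Q_t\,\mathrm dt=2\sqrt a\,(aI+\Lambda)^{-1}\big(I-e^{-\theta(aI+\Lambda)}\big).
$$

For every vector $v$, the Cauchy–Schwarz inequality gives $\|\sqrt{\tau'}Qv\|^2\le\int_0^\theta\|\sqrt{\tau'}Q_tv\|^2\,\mathrm dt$. Thus $Q\tau'Q\preceq\tau+E'$. By (F1),

$$
\operatorname{tr}(\tau'Q)=\mathsf F(Q\tau'Q,\tau')\le\mathsf F(\tau,\tau')+\mathsf F(E',\tau')\le\mathsf F(\tau,\tau')+\sqrt2\,\nu .
$$

Finally, $\|Q-2\sqrt a\,(aI+\Lambda)^{-1}\|\le2e^{-\theta}\le2\nu$. This proves (a).

For the remaining parts, measure in an eigenbasis of $\Lambda$, and regard $\Lambda$ as a random variable. Let $p,p'$ be the outcome distributions on $\rho,\tau'$.

(b) Let $h=(\Lambda-1)/(\Lambda+1)\in[-1,1)$. Part (a) with $a=1$ gives

$$
\mathbb D(\tau,\tau')^2\le2\,\mathbb E_{p'}h+8\nu .
$$

Put $y^2=\mathbb E_ph^2$. Since $\Lambda-1=2h+2h^2/(1-h)\ge2h+h^2$, we have

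$$
2\,\mathbb E_ph\le\operatorname{tr}(\rho\Lambda)-1-y^2 .
$$

Let $H^2=\sum_x(\sqrt{p'(x)}-\sqrt{p(x)})^2$, which is at most $\mathbb D(\rho,\tau')^2$ by (F2). The identity $p'-p=(\sqrt{p'}-\sqrt p)^2+2\sqrt p\,(\sqrt{p'}-\sqrt p)$ and the Cauchy–Schwarz inequality give

$$
\mathbb E_{p'}h-\mathbb E_ph\le H^2+2Hy .
$$

Combining the three displays with $4Hy-y^2\le4H^2$ proves (b).

(c) Let $\varphi=\mathsf F(\rho,\tau')$. We may assume that $\varphi>0$. Set $a=16/\varphi^2$. By Markov's inequality, $p(\Lambda>a)\le\varphi^2/4$. By (F2) and the Cauchy–Schwarz inequality,

$$
\varphi\le\sqrt{p'(\Lambda\le a)}+\sqrt{p(\Lambda>a)} .
$$

So $p'(\Lambda\le a)\ge\varphi^2/4$. On this event, $2\sqrt a/(a+\Lambda)\ge1/\sqrt a=\varphi/4$. Part (a) now gives (c). ∎

**Lemma 2.** *Let $\omega,\sigma$ be states on $\mathbb C^d$. Let $p,q$ be the outcome distributions of $\mathcal M[\sigma]$ on $\omega,\sigma$, and let $b=\sum_v\sqrt{p(v)q(v)}$. Then*

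$$
1-\big(\operatorname{tr}\sqrt\omega\sqrt\sigma\big)^2\le256\,d\,(1-b).
$$

*Proof.* Work in the eigenbasis that defines $\mathcal M[\sigma]$. Let $E=\omega-\sigma$ and $m_i=(\omega_{ii}+\sigma_{ii})/2$. If $m_i=0$, then row and column $i$ of both states vanish, and we omit that index. Put

$$
\chi=\sum_{i,j}\frac{|E_{ij}|^2}{m_i+m_j}.
$$

We first bound $\chi$ in terms of $b$. Since $(\sqrt p+\sqrt q)^2\le2(p+q)$,

$$
4(1-b)\ge\sum_v\frac{(p(v)-q(v))^2}{p(v)+q(v)}=\frac1{2d-1}\sum_v\frac{(v^\dagger Ev)^2}{v^\dagger(\omega+\sigma)v},
$$

where terms with zero denominator are omitted. The vector $u_i$ contributes $E_{ii}^2/(2m_i)$ to the last sum. For the four vectors of a pair $i<j$,

$$
v^\dagger Ev=\tfrac12(E_{ii}+E_{jj})+\mathrm{Re}(zE_{ij}),\qquad v^\dagger(\omega+\sigma)v\le2(m_i+m_j).
$$

Together they contribute at least $|E_{ij}|^2/(m_i+m_j)$. The sum is therefore at least $\chi/2$, which gives $\chi\le16\,d\,(1-b)$.

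Next we bound the Bures distance in terms of $\chi$. Let $m=\mathrm{Diag}(m_i)$, which is a state. For $\alpha\in\{\omega,\sigma\}$, the operator

$$
\Lambda=2\int_0^\infty e^{-tm}\alpha\,e^{-tm}\,\mathrm dt
$$

is PSD, has entries $2\alpha_{ij}/(m_i+m_j)$, and satisfies $\Lambda\circ m=\alpha$. Apply Lemma 1(b) with $\tau=m$ and $\tau'=\rho=\alpha$, and let $\nu\to0$. This gives

$$
\mathbb D(m,\alpha)^2\le\operatorname{tr}(\alpha\Lambda)-1=2\sum_{i,j}\frac{|(\alpha-m)_{ij}|^2}{m_i+m_j}\le2\chi,
$$

because $|(\alpha-m)_{ij}|\le|E_{ij}|$. By the triangle inequality, $\mathbb D(\omega,\sigma)^2\le8\chi$.

Finally, write $\sqrt\omega\sqrt\sigma=\omega^{1/4}(\omega^{1/4}\sigma^{1/4})\sigma^{1/4}$. Hölder's inequality for Schatten norms, with exponents $4,2,4$, gives $\mathsf F(\omega,\sigma)^2\le\operatorname{tr}\sqrt\omega\sqrt\sigma$. Hence

$$
1-\big(\operatorname{tr}\sqrt\omega\sqrt\sigma\big)^2\le1-\mathsf F(\omega,\sigma)^4\le2\,\mathbb D(\omega,\sigma)^2\le16\chi\le256\,d\,(1-b).\qquad∎
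$$
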